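# Marginal Relaxation near the Target: Sharp Comparison of Balanced and Unbalanced Sinkhorn Fields on Compact Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

UW-Flow replaces the balanced Sinkhorn energy of W-Flow with an unbalanced one, and the finite-batch error of each method has been measured against its own population field. We ask how the two population fields are related near the target. We consider targets supported in a box $\Omega$ that dominate a multiple of Lebesgue measure on some sub-box. First, one small perturbation of the target can prescribe the velocities of finitely many distinct marginal penalties independently, to any relative accuracy. In particular, UW-Flow and W-Flow can point in nearly opposite directions for every finite penalty. Second, the largest balanced divergence compatible with an unbalanced divergence of $e^{-L}$ is $\exp(-\Theta(L/\log L))$, so no Hölder comparison holds. When the target density is bounded below on all of $\Omega$, we find the exact constant in the exponent. It is determined by complex zeros associated with the target's self-transport. For positive $C^1$ densities on $\Omega$ and positive penalties, the same law holds in the reverse direction. Consequently, where W-Flow resolves its velocity with batch size $B$, UW-Flow can need $B^{c\log\log B}$, and this is the worst-case order.

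## 1 Introduction

W-Flow (Han et al., 2026) trains a one-step generator to follow the Wasserstein gradient of the Sinkhorn divergence. UW-Flow (Jeon et al., 2026) replaces the marginal constraints in this energy by penalties of strength $\tau$. Its velocity identifies the target under suitable assumptions, converges to the balanced velocity as $\tau\to\infty$, and has a smaller minibatch error on well-separated matched modes.

That error comparison uses a different reference field for each method, and Jeon et al. note that it does not compare the population velocities. The omission matters most near the target, where both fields are small. A minibatch is informative there only if its error is small relative to the field. We therefore ask: **when the model is close to the target, what does one population field determine about the other?** Since the energies share a kernel and a minimizer, one might expect them to agree up to constants, or at least up to a power.

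We answer this question for compactly supported targets that dominate a multiple of Lebesgue measure on some box. The direction of one velocity places no constraint on the direction of another. For distinct penalties and arbitrary gradient fields, a single small perturbation of the target produces approximately those fields, up to a common scale (Theorem 1). Thus the limits $\tau\to\infty$ and $q\to p$ do not commute.

We then determine how the magnitudes are related. If one energy is at most $e^{-L}$ and the target density is bounded below on the whole domain, the largest possible value of the other is
$$\exp\Big(-(2\log R+o(1))\frac{L}{\log L}\Big).$$
Here $R>1$ measures how far the ratio of the two self-transport scalings continues into the complex domain (Theorem 2). We show that $R$ is finite whenever the second energy has the larger penalty. For positive $C^1$ densities and a common regularization, we classify all ordered pairs of distinct penalties in $[0,\infty]$. Exactly one pair admits a Hölder bound: the balanced divergence controls the Gaussian maximum mean discrepancy (MMD).

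Finally, we translate this law into batch sizes. Both methods have absolute error of order $1/B$ near these targets. The batch sizes at which the error falls below the signal can nevertheless differ by more than any power (Corollary 1).

## 2 Related Work

**Relaxed transport for one-step generation.** Jeon et al. (2026) use the unbalanced Sinkhorn divergence of Séjourné et al. (2019) as the training energy. Shen et al. (2026) relax one marginal at a time and prove a conditional $O(1/t)$ decay of the energy that drives their flow. Our results show that, for the symmetric penalties studied here, a polynomial bound on one energy does not by itself imply a polynomial bound on another.

**Geometry of Sinkhorn divergences.** Feydy et al. (2019) and Séjourné et al. (2019) prove that these divergences metrize weak convergence on compact sets, and bound them below by a kernel norm. Lavenant et al. (2024) and Kokot and Luedtke (2025) describe the balanced Hessian through the self-transport kernel. Our Proposition 1 is a global form of this description, which we use as a tool. Feng (2026) bounds the Wasserstein distance in terms of the balanced divergence. To our knowledge, the optimal modulus between two Sinkhorn divergences, or between one of them and the Gaussian MMD, has not been determined.

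**Statistical analysis and approximation.** Goldfeld et al. (2024) linearize balanced entropic maps in their marginals, and Andrade et al. (2026) prove finite-sample bounds for unbalanced plans. Our finite-batch estimate uses the same kind of linearization. Theorem 1 uses the duality argument for Runge approximation (Lax, 1956). Theorem 2 uses the duality between moment matching and polynomial approximation (see Wu and Yang, 2020), together with classical results on entire functions.

## 3 Preliminaries

### 3.1 Sinkhorn Energies and Their Velocities

Fix a compact box $\Omega\subset\mathbb R^d$. All boxes have nonempty interior, and $\|\cdot\|_\infty$ is the supremum over $\Omega$ unless stated otherwise. For $\varepsilon>0$, $\tau\in[0,\infty]$ and $q,p\in\mathcal P(\Omega)$, define
$$\mathrm{UOT}(q,p)=\inf_{\pi\ge0}\int\tfrac12|x-y|^2d\pi+\tau\mathrm{KL}(\pi_1\|q)+\tau\mathrm{KL}(\pi_2\|p)+\varepsilon\mathrm{KL}(\pi\|q\otimes p),$$
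$$S^\tau(q,p)=\mathrm{UOT}(q,p)-\tfrac12\mathrm{UOT}(q,q)-\tfrac12\mathrm{UOT}(p,p).$$
The value $\tau=\infty$ gives balanced transport. Write
$$k(x,y)=e^{-|x-y|^2/2\varepsilon},\qquad K\mu=\int k(\cdot,y)\,d\mu(y),\qquad \|\mu\|_K^2=\int K\mu\,d\mu .$$
At $\tau=0$ we obtain the Gaussian MMD, $S^0(q,p)=\frac\varepsilon2\|q-p\|_K^2$.

Let $\lambda=\tau/(\tau+\varepsilon)\in[0,1]$ and $T_\mu a=-\lambda\log K(e^a\mu)$. We use the following facts (Feydy et al., 2019; Séjourné et al., 2019; Jeon et al., 2026). The optimal coupling is $e^{a(x)+b(y)}k(x,y)\,dq(x)\,dp(y)$, where
$$a=T_pb,\qquad b=T_qa. \tag{1}$$
The solution is unique, up to $(a+c,b-c)$ when $\lambda=1$. The energy $S^\tau(\cdot,p)$ is convex. If $\phi$ is its first variation at $q$, the velocity is
$$V^\tau_{q,p}=-\nabla\phi=U(q,p)-U(q,q),\qquad U(q,p)=\varepsilon\,K(e^bp)^{-\lambda}\,\nabla K(e^bp). \tag{2}$$

For $q=p$, equation (1) has a unique symmetric solution $a=b=a_p$. The *self-transport scaling* $u=e^{a_p}$ satisfies
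$$u=z^{-\lambda},\qquad z=K(up). \tag{3}$$
The function $z$ is positive on $\mathbb R^d$ and extends to an entire function on $\mathbb C^d$.

### 3.2 Targets and Finite-Batch Error

Our assumption on the target is the following.

**(A)** $p\in\mathcal P(\Omega)$, and $p\ge c_0\,\mathrm{Leb}$ on a box $Q\subseteq\Omega$ for some $c_0>0$.

Let $\hat q,\hat p,\tilde q$ be empirical measures of independent batches of size $B$ from $q,p,q$. Following Jeon et al. (2026), set
$$\widehat V=U(\hat q,\hat p)-U(\hat q,\tilde q),\qquad \mathcal E_\tau(B)=\mathbb E\|\widehat V-V^\tau_{q,p}\|^2_{L^2(\hat q)}.$$
The *resolving batch size* $B_\tau(q)$ is the least batch size from which onward $\mathcal E_\tau(B)\le\|V^\tau_{q,p}\|^2_{L^2(q)}$. It marks where the relative error falls below one.

Constants $c,C>0$ may change between lines. They may depend on the fixed boxes, parameters and target, but not on $q$, $B$, or the asymptotic variables $n,L,T$.

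## 4 Comparing the Population Fields

We first identify the quantity that each energy measures (Sec. 4.1). We then compare directions (Sec. 4.2) and magnitudes (Sec. 4.3), and derive the consequences for training (Sec. 4.4).

### 4.1 Reduction to a Weighted Gaussian Norm

**Proposition 1 (Weighted Gaussian norm).** For $q,p\in\mathcal P(\Omega)$, let $N=\|u\,(q-p)\|_K$, with $u$ as in (3). Then
$$cN^2\le S^\tau(q,p)\le CN^2,\qquad c\,S^\tau(q,p)\le\|V^\tau_{q,p}\|_\infty\le CN .$$
The constants depend only on $\Omega,\varepsilon,\tau$.

The proof is in Appendix A. Up to constants, changing $\tau$ only changes the positive analytic weight $u$. The Gaussian norm, however, is very sensitive to the weight that multiplies its argument.

### 4.2 Independence of the Velocity Fields

**Theorem 1 (Independent velocities).** Assume (A) and fix $\varepsilon$. Let $\tau_1,\dots,\tau_J\in[0,\infty]$ be distinct, let $f_1,\dots,f_J\in C^\infty(\mathbb R^d)$, and let $\eta>0$. There is a smooth function $h$, supported in $Q$ with $\int h=0$, such that for all sufficiently small $t>0$,
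$$\big\|t^{-1}V^{\tau_j}_{p+th,\,p}-\nabla f_j\big\|_\infty<\eta,\qquad j=1,\dots,J.$$

The proof is in Appendix B. Take the penalties $\tau<\infty$ and $\infty$, and take $f_1=-f_2=x_1$. We obtain models $q$ arbitrarily close to $p$ at which the cosine between the two velocities in $L^2(q)$ is arbitrarily close to $-1$. At these models, UW-Flow moves in nearly the direction of steepest ascent of the balanced energy.

### 4.3 The Optimal Modulus between Two Energies

Consider parameter pairs $(\varepsilon,\tau)$ and $(\varepsilon',\tau')$, and mark objects belonging to the second with a prime. Define
$$\omega(L)=\sup\{S'(q,p):\ q\in\mathcal P(\Omega),\ S(q,p)\le e^{-L}\}.$$
A Hölder bound $S'\le CS^\gamma$ would make $\omega$ decay exponentially in $L$.

For a box $D=\prod_j[c_j-A_j,c_j+A_j]$ and $\rho=e^y>1$, the product of Bernstein ellipses is
$$E_\rho(D)=\Big\{\zeta\in\mathbb C^d:\ \frac{(\operatorname{Re}\zeta_j-c_j)^2}{\cosh^2y}+\frac{(\operatorname{Im}\zeta_j)^2}{\sinh^2y}<A_j^2\ \text{ for all }j\Big\}.$$
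Let $R_D\in(1,\infty]$ be the supremum of those $\rho$ for which
$$u'/u=z^{\lambda}(z')^{-\lambda'}$$
extends holomorphically to $E_\rho(D)$. Its only possible singularities are zeros of $z$ and $z'$. The radius is infinite exactly when the ratio is entire, a condition independent of $D$.

**Theorem 2 (Optimal modulus).** Under (A),
$$-2\log R_Q\ \le\ \liminf_{L\to\infty}\frac{\log\omega(L)}{L/\log L}\ \le\ \limsup_{L\to\infty}\frac{\log\omega(L)}{L/\log L}\ \le\ -2\log R_\Omega\ <\ 0 .$$
If $Q=\Omega$, the limit exists and equals $-2\log R_\Omega$.

A perturbation with $n$ vanishing weighted moments has first energy at most $C^n/n!$. The second energy sees the error in approximating $u'/u$ by polynomials of degree $n$, and can be as large as about $R_Q^{-2n}$. Appendix C makes this precise. The next result decides when the radius is finite.

**Proposition 2 (When Hölder comparison fails).** Under (A), $R_Q<\infty$ in each of the following cases:

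- **(a)** $\lambda'/\varepsilon'>\lambda/\varepsilon$;
- **(b)** $\lambda'\notin\mathbb Q+\mathbb Q\lambda$;
- **(c)** $\varepsilon'=\varepsilon$, $\tau'\ne\tau$, $(\tau,\tau')\ne(\infty,0)$, and $p$ has a positive $C^1$ density on $\Omega$.

In contrast, if $\tau'=0$ and $\tau\in\{0,\infty\}$, then $S'\le C_\gamma S^\gamma$ on $\mathcal P(\Omega)$ for every $\gamma\in(0,1)$.

The proof is in Appendix D. In cases (a)–(c), $\omega(L)=\exp(-\Theta(L/\log L))$. By Proposition 1, a modulus of the same order relates the sup norms of the two velocities.

Case (a) shows that, at a common $\varepsilon$, neither an unbalanced divergence nor the Gaussian MMD controls the balanced divergence by a power. It also covers two balanced divergences with $\varepsilon'<\varepsilon$. Gaussian MMDs behave differently: by the last statement, any two bandwidths are Hölder equivalent with every exponent below one.

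### 4.4 Consequences for Finite Batches and Training

Fix $\varepsilon'=\varepsilon$ and $\tau'\neq\tau$. Let $\mathcal Q$ consist of the measures $q=p+h\ne p$, where $h$ is a function supported in $Q$ with $\int h=0$ and $\|h\|_\infty\le h_0$.

**Corollary 1 (Resolving batch sizes).** Assume (A), and let $h_0$ be sufficiently small. Uniformly over $q\in\mathcal Q$, we have $\mathcal E_\tau(B)\asymp1/B$ for large $B$, and
$$B_\tau(q)\le B_{\tau'}(q)^{\,C\log\log B_{\tau'}(q)} .$$
If $R_Q<\infty$, there are $q_n=p+h_n\in\mathcal Q$ with $\|h_n\|_\infty\to0$, $B_{\tau'}(q_n)\to\infty$, and
$$B_\tau(q_n)\ge B_{\tau'}(q_n)^{\,c\log\log B_{\tau'}(q_n)} .$$

For every target satisfying (A) and every finite $\tau$, UW-Flow can therefore need superpolynomially larger batches than W-Flow. For $\tau>0$, the reverse also occurs if the density is positive and $C^1$ on $\Omega$, or if $\tau/\varepsilon$ is irrational.

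**Corollary 2 (Slow progress in the other energy).** Assume (A) and $R_Q<\infty$. For every large $T$ there is $q_0\in\mathcal P(\Omega)$ such that, along the particle flow $\dot X_t=V^\tau_{q_t,p}(X_t)$,
$$S^\tau(q_t,p)\le T^{-4},\qquad S^{\tau'}(q_t,p)\ge\exp\Big(-\frac{C\log T}{\log\log T}\Big),\qquad 0\le t\le T .$$

Both corollaries are proved in Appendix E.

## 5 Conclusion

Near a target satisfying (A), marginal relaxation changes which discrepancies the velocity detects. The directions for different penalties can be prescribed independently. Their magnitudes are related by a modulus that is weaker than every power in the cases of Proposition 2. Hence a reduction in absolute minibatch error gives no uniform guarantee about relative error.

**Limitations.** The results are asymptotic and worst-case over the model distribution. We do not show that neural training produces the perturbations we construct, and we report no experiments. The results are consistent with the finite-support error bounds of Jeon et al. (2026). The exact constant requires $Q=\Omega$. For $\tau'<\tau$ at a common $\varepsilon$, we have not classified targets outside cases (b) and (c), apart from the pair $(\infty,0)$.

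## A Equivalence with a Weighted Gaussian Norm

This section proves Proposition 1. For $\tau=0$, the energy bounds are immediate and the last paragraph below applies unchanged. Assume $\tau>0$.

**Contraction.** Let $k_0=\min_{\Omega^2}k>0$. The derivative of $T_\mu$ is $-\lambda$ times a Markov kernel whose rows all dominate $k_0$ times a common probability measure. Hence $T_\mu$ is $\lambda$-Lipschitz in the sup norm and contracts oscillation by the factor $1-k_0$.

Write $|\cdot|_*$ for the sup norm if $\lambda<1$, and for the oscillation if $\lambda=1$. Then $T_\mu$ contracts $|\cdot|_*$ by a factor $\theta<1$. We also have $\operatorname{osc}T_\mu a\le\log(1/k_0)$ and
$$-\lambda\max a\le T_\mu a\le-\lambda\min a+\log(1/k_0).$$
These inequalities bound the symmetric potentials $a_\mu$ uniformly in $\mu$.

**Comparison of the self potentials.** Set
$$\alpha=e^{a_q}q,\qquad \beta=e^{a_p}p,\qquad D=\|\alpha-\beta\|_K,\qquad \eta=\|a_q-a_p\|_\infty .$$
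We use $\|K\nu\|_{C^1}\le C\|\nu\|_K$ and $\|\nu\|_K\le|\nu|(\Omega)$ throughout. Since $a_q-a_p=-\lambda\log(K\alpha/K\beta)$, we have $\eta\le CD$. Moreover,
$$a_q-a_p=(T_qa_q-T_qa_p)+(T_qa_p-T_pa_p),$$
and the last term is $O(N)$ in the sup norm. Contraction gives $|a_q-a_p|_*\le CN$.

If $\lambda=1$, write $a_q-a_p=m+O(N)$ with $m$ constant. The first term on the right is then $-m+O(N)$, which forces $m=O(N)$. Thus $\eta\le CN$ in all cases. Finally,
$$|D-N|\le\|(e^{a_q}-e^{a_p})q\|_K\le C\eta,$$
so $D\asymp N$.

**Comparison with the cross potentials.** By (1),
$$|a-a_p|_*\le\theta|b-a_p|_*,\qquad |b-a_q|_*\le\theta|a-a_q|_*.$$
Adding these and using the triangle inequality bounds both left sides by $C\eta$. If $\lambda=1$, choose the free constant so that $a-a_q$ vanishes somewhere, and use $\|b-a_q\|_\infty\le\|a-a_q\|_\infty$. In all cases,
$$\|a-a_q\|_\infty+\|b-a_p\|_\infty\le CD. \tag{4}$$

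**Energy bounds.** The pair $(a,b)$ maximizes the concave dual objective
$$\mathcal D(a,b)=\int\Lambda(a)\,dq+\int\Lambda(b)\,dp-\varepsilon\iint(e^{a\oplus b}k-1)\,dq\,dp,$$
where $\Lambda(a)=\tau(1-e^{-\varepsilon a/\tau})$, or $\varepsilon a$ if $\tau=\infty$. Substituting the symmetric optimizers in the two self terms gives
$$S^\tau(q,p)=\tfrac\varepsilon2D^2+\mathcal D(a,b)-\mathcal D(a_q,a_p).$$
The last difference is nonnegative. The gradient of $\mathcal D$ at $(a_q,a_p)$ has densities $\varepsilon e^{a_q}K(\alpha-\beta)$ and $\varepsilon e^{a_p}K(\beta-\alpha)$, both $O(D)$. Concavity and (4) bound the difference by $CD^2$. Hence $S^\tau\asymp N^2$.

**Velocity bounds.** By (4), $\|e^bp-\alpha\|_K\le CN$, so (2) gives $\|V^\tau_{q,p}\|_\infty\le CN$. Convexity gives
$$S^\tau(q,p)\le\int\phi\,d(q-p), \tag{5}$$
and the right side is at most $\operatorname{diam}(\Omega)\,\|V^\tau_{q,p}\|_\infty$. ∎

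## B Independence of the Velocity Fields

This section linearizes the field at the target and then proves Theorem 1 by duality.

### B.1 First-Order Perturbation of the Field

Let $W=H^m(\Omega)$ with an integer $m>d/2$, so that $W$ is an algebra of continuous functions. Let $\mathcal M=W^*$. Define the Markov operator $\mathsf Pf=K(ufp)/z$.

The map $(a,\mu)\mapsto K(e^a\mu)$ is smooth from $W\times\mathcal M$ to $C^{m+1}(\Omega)$. At $(p,p)$, the linearization of (1) in $(a,b)$ is
$$\begin{pmatrix}I&\lambda\mathsf P\\ \lambda\mathsf P&I\end{pmatrix}.$$
We work modulo constants if $\lambda=1$. This operator is injective by contraction, and $\mathsf P$ is compact, so it is invertible. The implicit function theorem and uniqueness show that $U$ is a smooth $C(\Omega;\mathbb R^d)$-valued function near $(p,p)$ in $\mathcal M^2$.

For a distribution $\xi$ supported in $\Omega$ with $\langle\xi,1\rangle=0$, put
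$$g_\xi=\frac{K(u\xi)}z,\qquad H\xi=z^{1-\lambda}\sum_{n\ge0}\lambda^{2n}\mathsf P^{2n}g_\xi. \tag{6}$$
If $\lambda=1$, then $p$ is invariant under $\mathsf P$ and $\int g_\xi\,dp=\langle\xi,1\rangle=0$. The series therefore converges geometrically in that case too.

Perturb the second argument of $U$ by $\xi$. The variation $v$ of $\log K(e^bp)$ solves $v=g_\xi+\lambda^2\mathsf P^2v$. Equation (2) then gives
$$\partial_2U(p,p)[\xi]=\varepsilon\nabla H\xi,\qquad V^\tau_{q,p}=-\varepsilon\nabla H(q-p)+O(\|q-p\|_{\mathcal M}^2). \tag{7}$$

Each term of (6) has a symmetric kernel, so $\langle\xi,Hh\rangle=\langle h,H\xi\rangle$. Separating the term $n=0$ also gives
$$H\xi=u\,K\sigma,\qquad \sigma=u\xi+\Big(u\sum_{n\ge1}\lambda^{2n}\mathsf P^{2n-1}g_\xi\Big)p. \tag{8}$$
The distribution $\sigma$ has compact support. Thus (8) extends $H\xi$ analytically to $\mathbb R^d$.

### B.2 Linear Independence and Duality

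**Lemma 1.** Fix $\varepsilon$, and let $H_j$ correspond to distinct penalties $\tau_j$. Let $\xi_j$ be distributions of mass zero supported in $\Omega$. If $\sum_jH_j\xi_j$ is constant on $Q$, then every $\xi_j$ vanishes.

*Proof.* By analyticity, the sum is constant on $\mathbb R^d$. Add the penalty $\infty$ with $\xi=0$ if it is absent. For that penalty, $uK(up)=1$, so the constant can be absorbed into its term in (8). We obtain $\sum_ju_jK\sigma_j=0$ with compactly supported $\sigma_j$.

Write $K\sigma_j=e^{-|x|^2/2\varepsilon}Z_j$. Each $Z_j$ is entire of exponential type. By (3), for real $x$,
$$u_jK\sigma_j(x)=\exp\Big(-\frac{1-\lambda_j}{2\varepsilon}|x|^2+O(1+|x|)\Big)Z_j(x).$$
Suppose some $Z_j$ is nonzero, and choose the one with the largest $\lambda_j$. The relation gives $|Z_j(x)|\le Ce^{-c|x|^2}$ on $\mathbb R^d$. Its Fourier transform is therefore entire. It is also compactly supported, by the Paley–Wiener theorem. Hence $Z_j=0$, a contradiction.

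It follows that $H_j\xi_j$ is zero if $\lambda_j<1$ and constant if $\lambda_j=1$. In either case,
$$g_{\xi_j}=(I-\lambda_j^2\mathsf P_j^2)\big(z_j^{\lambda_j-1}H_j\xi_j\big)=0.$$
So $K(u_j\xi_j)=0$, and taking Fourier transforms gives $\xi_j=0$. ∎

**Proof of Theorem 1.** Consider the linear subspace
$$\big\{(\nabla H_jh)_{j\le J}:\ h\in C_c^\infty(\operatorname{int}Q),\ \textstyle\int h=0\big\}\subset C(\Omega;\mathbb R^d)^J.$$
Suppose the vector measures $(\nu_j)$ annihilate it, and set $\xi_j=-\operatorname{div}\nu_j$. By symmetry, $\int h\sum_jH_j\xi_j=0$ for all these $h$. The sum is therefore constant on $Q$.

Lemma 1 gives $\xi_j=0$ for every $j$, so $(\nu_j)$ also annihilates $(\nabla f_j)$. By the Hahn–Banach theorem, $(\nabla f_j)$ lies in the closure of the subspace.

Choose $h$ with $\|-\varepsilon\nabla H_jh-\nabla f_j\|_\infty<\eta/2$ for all $j$. By (A), $p+th$ is a probability measure for small $t$. Equation (7) completes the proof. ∎

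## C The Optimal Modulus

This section proves Theorem 2. Put
$$w=u\,e^{-|x|^2/2\varepsilon},\qquad w'=u'e^{-|x|^2/2\varepsilon'},\qquad r=w'/w.$$
The functions $r$ and $u'/u$ differ by a zero-free entire factor, so they have the same radii $R_D$. For a signed measure $h$, expanding $e^{x\cdot y/\varepsilon}$ gives
$$\|uh\|_K^2=\sum_{\alpha\in\mathbb N_0^d}\frac{m_\alpha^2}{\varepsilon^{|\alpha|}\alpha!},\qquad m_\alpha=\int x^\alpha w\,dh. \tag{9}$$
The same identity for the second parameter pair gives
$$\|u'h\|_{K'}=\sup_f\int f\,r\,w\,dh. \tag{10}$$
Here $f$ ranges over the series $\sum_\alpha c_\alpha x^\alpha\big((\varepsilon')^{|\alpha|}\alpha!\big)^{-1/2}$ with $\sum c_\alpha^2\le1$. These functions are entire and satisfy $|f(\zeta)|\le e^{|\zeta|^2/2\varepsilon'}$.

### C.1 Upper Bound

Let $h=q-p$, and let $N,N'$ be the two norms from Proposition 1. Fix $1<\rho<R_\Omega$. The functions $fr$ in (10) are uniformly bounded on a product of ellipses slightly larger than $E_\rho(\Omega)$.

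Truncating their tensor Chebyshev series at total degree $n$ gives polynomials $\Pi$ with $\|fr-\Pi\|_\infty\le C\rho^{-n}$. These polynomials are uniformly bounded on $\Omega$, so their coefficients are at most $C^n$. By (9), $|m_\alpha|\le C^n\sqrt{n!}\,N$ for $|\alpha|\le n$. Hence
$$N'\le C\rho^{-n}+C^n\sqrt{n!}\,N .$$

If $S(q,p)\le e^{-L}$, then $N\le Ce^{-L/2}$. Fix $\eta\in(0,1)$ and take $n=\lfloor(1-\eta)L/\log L\rfloor$. The second term is at most $e^{-\eta L/2+o(L)}$, which is negligible compared with the first. Thus $\omega(L)\le C\rho^{-2n}$. Letting $\eta\downarrow0$ and $\rho\uparrow R_\Omega$ proves the upper bound.

### C.2 A Lower Bound on Polynomial Approximation

Assume $R_Q<\rho<\infty$, and place the origin at the center of $Q$. Let $\mathcal W_n$ be the span of $1/w$ and the real polynomials of degree at most $n$. The function $1/w$ will enforce conservation of mass.

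**Lemma 2.** For all large $n$, one of $r,x_1r,\dots,x_dr$ has $L^1(Q)$-distance at least $\rho^{-n}$ from $\mathcal W_n$.

*Proof.* We restrict $r$ to a curve on which its Fourier coefficients can be computed.

**Choosing the curve.** To each irreducible component of $\{zz'=0\}\subset\mathbb C^d$, assign the exponent $\lambda m-\lambda'm'$, where $m,m'$ are the orders of $z,z'$ along it. Suppose every component meeting $E_\rho(Q)$ had its exponent in $\mathbb N_0$. Then every branch of $r$ would be locally holomorphic there. Since $E_\rho(Q)$ is convex, $r$ would extend to it, contradicting $R_Q<\rho$.

So some component with exponent outside $\mathbb N_0$ meets $E_\rho(Q)$. On it, choose a point $\zeta\in E_\rho(Q)$ at which $\{zz'=0\}$ is smooth, with local defining function $g$ and $dg\ne0$.

We may also require $dg_\zeta(\zeta)\ne0$. Otherwise, the radial vector field would be tangent to an open part of the component. Then $(zz')(t\zeta)$ would vanish for $t$ near $1$, and hence for all $t$. This contradicts $(zz')(0)>0$.

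For $y<\log\rho$ sufficiently close to $\log\rho$, the curve
$$x(\theta)=\frac{\operatorname{Re}\zeta}{\cosh y}\cos\theta+\frac{\operatorname{Im}\zeta}{\sinh y}\sin\theta$$
lies in $Q$ for real $\theta$, and $x(iy)=\zeta$. Moreover,
$$dg_\zeta(\dot x(iy))=-i\tanh y\;dg_\zeta(\operatorname{Re}\zeta)+\coth y\;dg_\zeta(\operatorname{Im}\zeta).$$
This vanishes for at most one $y$, which we avoid. The curve then crosses the component transversally.

Consequently, the periodic function $F(\theta)=r(x(\theta))$ has a maximal strip of holomorphy $|\operatorname{Im}\theta|<y_0$ with $0<y_0\le y<\log\rho$.

**Fourier coefficients.** Modulo $2\pi$, $F$ has finitely many singularities $\theta_l$ on the line $\operatorname{Im}\theta=-y_0$. Near each, it equals $(\theta-\theta_l)^{\gamma_l}$ times a zero-free holomorphic function, with $\gamma_l\notin\mathbb N_0$. Let $\gamma$ be the least of these exponents, attained at $\theta_1,\dots,\theta_M$.

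For such algebraic singularities, Darboux's method (Flajolet and Sedgewick, 2009, Theorem VI.5) gives
$$\widehat F(k)=k^{-\gamma-1}e^{-ky_0}\Big(\sum_{l=1}^M\kappa_l\,e^{-ik\operatorname{Re}\theta_l}+o(1)\Big),\qquad \kappa_l\ne0,$$
as $k\to+\infty$. The same formula holds for $x_j(\theta)F(\theta)$, with $\kappa_l$ replaced by $x_j(\theta_l)\kappa_l$.

The point $x(\theta_1)$ is a zero of $zz'$, so some coordinate $x_j(\theta_1)$ is not real. Fix this $j$. Then $|s_1+s_2x_j(\theta_1)|\ge c$ for every real unit vector $(s_1,s_2)$.

The numbers $e^{-i\operatorname{Re}\theta_l}$ are distinct. Inverting their Vandermonde matrix shows that, for large $n$, some Fourier coefficient of $(s_1+s_2x_j)F$ with index in $\{n+1,\dots,n+M\}$ has modulus at least $c\,n^{-\gamma-1}e^{-ny_0}$.

A polynomial $\Pi$ of degree at most $n$ restricts on the curve to a trigonometric polynomial of degree at most $n$. Therefore, uniformly in $(s_1,s_2)$ and $\Pi$,
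$$\sup_Q|(s_1+s_2x_j)r-\Pi|\ge c\,n^{-\gamma-1}e^{-ny_0}. \tag{11}$$

**Eliminating the mass constraint.** Suppose both $r$ and $x_jr$ are within $\rho^{-n}$ of $\mathcal W_n$ in $L^1(Q)$. A real unit combination of their approximants cancels the coefficient of $1/w$. This gives
$$\|(s_1+s_2x_j)r-\Pi\|_{L^1(Q)}\le2\rho^{-n},\qquad\deg\Pi\le n.$$
Since $r$ is analytic near $Q$, some polynomial of degree at most $Cn$ approximates $(s_1+s_2x_j)r$ within $\rho^{-n}$ uniformly on $Q$.

Nikolskii's inequality states that $\sup_Q|\Pi_0|\le Cm^{2d}\|\Pi_0\|_{L^1(Q)}$ for polynomials of degree at most $m$. Applied to the difference of the two polynomials, it bounds the left side of (11) by $Cn^{2d}\rho^{-n}$. Since $y_0<\log\rho$, this contradicts (11) for large $n$. ∎

### C.3 Lower Bound on the Modulus

By Lemma 2 and $L^1$–$L^\infty$ duality, there is a function $g_n$ on $Q$ with $|g_n|\le1$ that annihilates $\mathcal W_n$ and satisfies
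$$\int_Q g_n\,\ell\,r\ge\rho^{-n}\quad\text{for some }\ell\in\{1,x_1,\dots,x_d\}.$$
Set $h_n=g_n/(nw)$ on $Q$, and zero elsewhere. It has integral zero because $1/w\in\mathcal W_n$. By (A), $q_n=p+h_n$ is a probability measure for large $n$.

The moments $m_\alpha$ of $h_n$ vanish for $|\alpha|\le n$, while $\int\ell\,w'h_n\ge\rho^{-n}/n$. Equation (9), its primed version, and Proposition 1 give
$$S(q_n,p)\le\frac{C^n}{n!},\qquad S'(q_n,p)\ge\frac{c\,\rho^{-2n}}{n^2}. \tag{12}$$
For $n=\lceil(1+\eta)L/\log L\rceil$, the first bound is at most $e^{-L}$ when $L$ is large. Letting $\eta\downarrow0$ and $\rho\downarrow R_Q$ completes the proof of Theorem 2. ∎

## D Singularities of the Self-Transport Ratio

This section proves Proposition 2. Center $\Omega$ at the origin. On the first coordinate axis,
$$r(te_1)=e^{\kappa t^2}G(t)^{\lambda}G'(t)^{-\lambda'},\qquad G(t)=\int e^{ty_1/\varepsilon}w(y)\,dp(y).$$
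Here $\kappa$ is a constant, and $G'$ is the analogous function for the second parameter pair. If $R_Q=\infty$, then $r$ is entire, and
$$\lambda\operatorname{ord}_tG-\lambda'\operatorname{ord}_tG'\in\mathbb N_0\qquad\text{for every }t\in\mathbb C. \tag{13}$$

We use the following zero count (Titchmarsh, 1926; Levin, 1996). If the support of a finite measure $\mu$ on $\mathbb R$ has a convex hull of length $\ell$, then $\int e^{ty}d\mu(y)$ has $\ell X/\pi+o(X)$ zeros in $|t|\le X$, counted with multiplicity.

The first marginals of $wp$ and $w'p$ have the same support, and $\ell>0$ by (A). Hence $G$ and $G'$ have asymptotically $\ell X/(\pi\varepsilon)$ and $\ell X/(\pi\varepsilon')$ zeros.

**Case (a).** Summing (13) over $|t|\le X$ and letting $X\to\infty$ gives $\lambda/\varepsilon\ge\lambda'/\varepsilon'$, contrary to the hypothesis.

**Case (b).** At any zero of $G'$, (13) gives $\lambda'\in\mathbb Q+\mathbb Q\lambda$, contrary to the hypothesis.

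**Case (c).** The first marginal of $wp$ has a positive $C^1$ density $\varrho$ on an interval $[-A,A]$. Integration by parts gives
$$sG(\varepsilon s)=\varrho(A)e^{As}-\varrho(-A)e^{-As}-\int_{-A}^A\dot\varrho(y)e^{sy}dy .$$
For large $|\operatorname{Re}s|$, one boundary term dominates, so the zeros lie in a vertical strip. In this strip, the integral tends to zero uniformly as $|\operatorname{Im}s|\to\infty$. The boundary terms form a periodic function with simple zeros. By Rouché's theorem, all large zeros of $G$ are simple. The same holds for $G'$.

By case (a), we may assume $\lambda>\lambda'$. If $\lambda'>0$, the exponent in (13) at a large zero of $G'$ is $-\lambda'$ or $\lambda-\lambda'$. If $\lambda'=0$, then $0<\lambda<1$, and the exponent at a large zero of $G$ is $\lambda$. None of these values lies in $\mathbb N_0$.

**The Hölder cases.** If $\lambda'=0$ and $\lambda\in\{0,1\}$, then $r$ is entire with $|r(\zeta)|\le Ce^{C|\zeta|^2}$. The products $fr$ in (10) satisfy a uniform bound of the same form. Cauchy's estimate with polyradius $\sqrt n$ bounds their Taylor coefficients of degree $n$ by $C^{n+1}/\sqrt{n!}$.

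For $h=q-p$ and $|\alpha|=n$, compactness and (9) give
$$|m_\alpha|\le C^{n+1}\min\{1,\sqrt{n!}\,N\}\le C^{n+1}(\sqrt{n!}\,N)^\gamma .$$
Therefore
$$N'\le N^\gamma\sum_{n\ge0}C^{n+1}(n!)^{-(1-\gamma)/2}=C_\gamma N^\gamma.$$
Proposition 1 completes the proof. ∎

## E Finite-Batch and Dynamical Consequences

### E.1 Proof of Corollary 1

**Finite-batch error.** Let
$$\Delta=\|\hat q-q\|_{\mathcal M}+\|\hat p-p\|_{\mathcal M}+\|\tilde q-q\|_{\mathcal M}.$$
Dirac masses on $\Omega$ are uniformly bounded in the Hilbert space $\mathcal M$. Hence $\mathbb E\Delta^2\le C/B$ and $\mathbb E\Delta^4\le C/B^2$.

Apply the smoothness established in Appendix B.1. The leading terms in $\hat q-q$ cancel, leaving
$$\widehat V-V^\tau_{q,p}=\varepsilon\nabla H\big[(\hat p-p)-(\tilde q-q)\big]+O(h_0\Delta+\Delta^2) \tag{14}$$
in the sup norm. This also holds when the empirical measures leave the neighborhood given by the implicit function theorem. Indeed, $\Delta\ge c$ in that case, and $U$ is uniformly bounded on probability measures. Thus $\mathcal E_\tau(B)\le C/B$.

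The main term in (14) is independent of $\hat q$. Its two parts are centered and independent of each other. Its mean square in $L^2(\hat q)$ is therefore at least
$$\frac{\varepsilon^2}B\iint|\nabla H(\delta_y-p)(x)|^2\,dq(x)\,dp(y).$$
For $h_0\le c_0/2$, we have $q\ge\frac{c_0}2\mathrm{Leb}$ on $Q$. Lemma 1 shows that $\nabla H(\delta_y-p)$ does not vanish identically on $Q$. So the display is at least $c/B$.

The remainder in (14) has mean square $O(h_0^2/B+1/B^2)$. For small $h_0$ and large $B$, we conclude that $\mathcal E_\tau(B)\asymp1/B$. Since the velocity is small when $h_0$ is small, it follows that
$$B_\tau(q)\asymp\|V^\tau_{q,p}\|_{L^2(q)}^{-2}.$$

**Comparison of batch sizes.** Equation (5) and the Poincaré inequality on $Q$ give $S^\tau(q,p)\le C\|V^\tau_{q,p}\|_{L^2(q)}$. Combining this with Proposition 1,
$$\frac c{S^\tau(q,p)}\le B_\tau(q)\le\frac C{S^\tau(q,p)^2}.$$
Put $L=-\log S^\tau(q,p)$ and $L'=-\log S^{\tau'}(q,p)$. Both are large when $h_0$ is small, and $\log B_\tau\asymp L$, $\log B_{\tau'}\asymp L'$.

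Theorem 2 gives $L'\ge cL/\log L$, and hence $L\le CL'\log L'$. This is the upper bound.

For the measures in (12), we have $\|h_n\|_\infty\to0$, $L\ge\frac12n\log n$ and $L'\le Cn$. Thus $L'\to\infty$ and $L\ge cL'\log L'$. This is the lower bound. ∎

### E.2 Proof of Corollary 2

By Theorem 2 with $L=4\log T$, choose $q_0$ such that
$$S^\tau(q_0,p)\le T^{-4},\qquad S^{\tau'}(q_0,p)\ge\exp(-C\log T/\log\log T).$$
The energy $S^\tau$ decreases along its own gradient flow. Apply Proposition 1 on a fixed box containing $\Omega$ in its interior. While the particles remain in this box, their speed is at most $CT^{-2}$. They therefore move by at most $C/T$ up to time $T$, and do not leave it.

The map $x\mapsto u'(x)\delta_x$ is Lipschitz in $\|\cdot\|_K$ on this box. Hence $\|u'(q_t-p)\|_K$ changes by at most $C/T$, which is negligible compared with its initial value. Proposition 1 gives the stated lower bound. ∎
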